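# Nearly minimax dating of a variance change-point in panel data with α-mixing errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately a common change in variance can be dated in a panel of $N$ independent series of length $T$. The errors have unknown stationary laws, bounded fourth moments and $\alpha$-mixing coefficients $O(h^{-\beta})$ with $\beta>1$. A fixed, known number $m$ of the series change scale by at least a fixed factor, at a date away from the ends of the sample. For every $N\ge m$ and every tolerance $k\le T/10$, we determine up to logarithmic factors the minimax probability of missing the date by $k$ or more. For bounded $N$ it is $k^{-\gamma_m}$, where $\gamma_m=m(\beta+1)/2$ for even $m$ and $\gamma_m=(m-1)(\beta+1)/2+\beta$ for odd $m$. For growing $N$, explicit further terms describe the cost of the unchanged series. A single estimator attains these rates for all $k$. In contrast, for fixed $N>m$, the CUSUM estimator of Yang et al. (2026) has worst-case error probability at least of order $k^{-\beta}$, whatever the value of $m$.

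## 1 Introduction

Change-point analysis asks whether the law of a sequence has changed and, if so, when. Panel data help with both questions, because several series may record the same event. The date is often the main object of interest, since it is what links a shift in volatility to a policy decision or a market shock.

Yang, Xu, Shi and Li (2026) study variance changes that may affect only a few series in a panel with polynomially $\alpha$-mixing errors. They propose a pooled CUSUM test and date the change by the maximizer of the CUSUM process. They assess this estimator by simulation, recording how often it falls within $0.05T$ of the truth. This leaves open how accurate any estimator can be in their model.

We answer this question, up to logarithmic factors, for a fixed and known number $m$ of changes of at least a fixed size. Polynomial mixing allows rare long spells of unusual volatility, and one such spell can mislead the pooled CUSUM. An optimal estimator survives until about half of the changed series are disturbed. Moreover, each disturbance must be aligned with the true date, which is unlikely for a stationary process. For bounded $N$, these two facts raise the exponent of the error probability from at most $\beta$ to about $m(\beta+1)/2$. Our lower bound shows that no further polynomial improvement is possible.

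There is a large literature on dating. Bai (2010) and Horváth et al. (2017) study consistency and limit laws for common breaks in panels. Lavielle and Moulines (2000) obtain rates in probability for a dependent series. Verzelen et al. (2023) give optimal localization bounds under independent sub-Gaussian noise, and Luo et al. (2026) treat moment changes under mixing of exponential type. Minimax rates for *testing* are studied by Liu et al. (2021), Li et al. (2023) and Moen (2024). The closest question is that of Reale, Price and Robertson (2027), who find error exponents for dating a sparse mean change in a Gaussian panel. We know of no earlier minimax result for the misdating probability under polynomial mixing.

Several of our tools are borrowed. Polynomial deviation bounds for one mixing series are standard (Rio, 2017; see also Lovas and Tukora, 2026). Rare long spells are the usual way to show that such bounds are sharp (Davydov, 1973; Dedecker et al., 2018). Weighting votes by their reliability resembles the decoding of errors and erasures in Forney (1966). Our final selection among pairwise comparisons follows Birgé (2006).

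Section 2 describes the model and the two estimators. Section 3 states the results, Section 4 evaluates the exponents numerically, and Section 5 concludes. All proofs are in Appendix A.

## 2 Panel Variance Change-Point Models and Estimator Construction

### 2.1 Variance Change-Point Estimator of Yang et al. (2026)

The model of Yang et al. (2026) is
$$
X_{i,t}=\mu_i+\big(\sigma_i+\delta_i I(t>t^*)\big)e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T. \tag{2.1}
$$
Let $\overline X_i$ be the sample mean of series $i$, let $Z_t=\sum_i(X_{i,t}-\overline X_i)^2$, and let $\overline Z$ be the average of the $Z_t$. Their estimator is
$$
\hat t_U=\mathop{\arg\max}_{1\le j\le T-1}|U(j)|,\qquad U(j)=\sum_{t\le j}(Z_t-\overline Z). \tag{2.2}
$$

### 2.2 Motivation for a Modified Estimator

#### 2.2.1 Modeling framework

For a strictly stationary sequence, $\alpha(h)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E$ determined by times $t\le0$ and $E'$ determined by times $t\ge h$. We assume $\alpha(h)=O(h^{-\beta})$. We also assume that $m$ series change their log-scale by at least $\Delta$ in absolute value, and that $\tau T\le t^*\le(1-\tau)T$. Section 3 gives the formal conditions.

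As an informal guide, think of each changed series as one vote for $t^*$. A series may spend a fraction $k^{-\beta}$ of its time in spells of length $k$, and a spell can affect the vote in three ways.

- **Erasure.** A spell of zero volatility covers $t^*$. This removes one vote and has probability of order $k^{-\beta}$.
- **Displacement.** A spell starts exactly at $t^*$ and cancels the change for $k$ periods. This moves one vote to a wrong date and has probability of order $k^{-\beta-1}$.
- **Imitation.** An unchanged series enters a spell of length $T$ and adds a false vote. The expected number of these at a given date is of order
$$\Lambda=NT^{-\beta-1}.$$

Since $\beta+1<2\beta$, one displacement is more likely than two erasures. This suggests the exponent $\gamma_m$.

The difficulty lies in attaining it. A spell that covers $t^*$ without starting there can also create a false vote, with the larger probability $k^{-\beta}$. Such a spell leaves a trace near $t^*$. We therefore weight each vote by how sharply the series changes at the favored date and by how quiet it is at the rival date.

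#### 2.2.2 Comparison of estimator construction

Unlike (2.2), our estimator treats each series separately before pooling.

**Step 1: local scales.** Put $\nu=\Delta/5$. Fix $\ell$ such that, for every error law allowed by (A1) below, the logarithm of the sample standard deviation of $e_1,\dots,e_\ell$ lies in $[-\nu,\nu]$ with probability at least $0.99$. Appendix A.2 shows that such an $\ell$ exists.

Let $n=\lfloor T/\ell\rfloor$. For $j\le n$, let $Y_{i,j}$ be the logarithm of the sample standard deviation of $X_{i,t}$ over $(j-1)\ell<t\le j\ell$, with $\log0=-\infty$. Define the set of *sites* and the largest window length by
$$
\mathcal D=\{\lfloor t/\ell\rfloor:\tau T\le t\le(1-\tau)T\},\qquad H=\lfloor\tau n/2\rfloor .
$$

**Step 2: steps and flat sites.** The *windows* of length $h$ at $s$ are
$$
I_s^-(h)=\{s-h+1,\dots,s\},\qquad I_s^+(h)=\{s+2,\dots,s+h+1\}.
$$
For large $T$ they lie in $\{1,\dots,n\}$ whenever $s\in\mathcal D$ and $h\le H$. A sequence $(x_j)$ is *near* $a\in\mathbb R$ on a window if $|x_j-a|\le\nu$ for at least three quarters of the indices in that window.

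*Definition 2.1.* A sequence has a **step at $s$ on $[d,D]$** if there are levels $a^-,a^+$ with $|a^+-a^-|\ge\Delta$ such that it is near $a^\pm$ on $I_s^\pm(h)$ for every integer $h\in[d,D]$. It is **flat at $s$ on $[d,D]$** if the same holds with equal levels $a^-=a^+$.

**Step 3: weighted votes.** Take $s,s'\in\mathcal D$. If $\tau|s-s'|<4$, set $w_i(s,s')=0$ for all $i$. Otherwise, let $K\ge2$ be the largest power of two not exceeding $\tau|s-s'|/2$. Then $K\le H$. Define two numbers in the grid $\{0,1/\log_2K,2/\log_2K,\dots,1\}$:

- $u_i(s)$ is the least grid point $u<1$ such that $Y_i$ has a step at $s$ on $[K^u,H]$;
- $y_i(s')$ is the least grid point $y<1$ such that $Y_i$ is flat at $s'$ on $[K^y,K]$.

Each is set to $1$ if there is no such point. The vote of series $i$ for $s$ against $s'$ is
$$
w_i(s,s')=\big(1-u_i(s)\big)\big(1-y_i(s')\big). \tag{2.3}
$$
Let $W(s,s')$ be the sum of the $m$ largest of these votes.

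**Step 4: selection.** Say that $s'$ *challenges* $s$ if $W(s',s)\ge W(s,s')$. Let $\operatorname{rad}(s)$ be the largest distance from $s$ to one of its challengers. Our estimator is
$$
\hat t=\ell\,\hat b,\qquad \hat b=\text{the smallest minimizer of }\operatorname{rad}\text{ on }\mathcal D. \tag{2.4}
$$

## 3 Model Assumptions and Theoretical Results

Fix an integer $m\ge1$ and constants $\beta>1$, $Q>0$, $M>3$, $\Delta>0$ and $0<\tau\le1/4$. Let $\mathcal P$ be the class of models (2.1) satisfying the following conditions.

**(A1)** The sequences $\{e_{i,t}\}_t$ are independent across $i$. Each is strictly stationary, with $Ee_{i,t}=0$, $Ee_{i,t}^2=1$, $Ee_{i,t}^4\le M$ and $\alpha_i(h)\le Qh^{-\beta}$ for all $h\ge1$.

**(A2)** For all $i$, $\sigma_i>0$ and $\sigma_i+\delta_i>0$. There is a set $S$ of exactly $m$ indices such that $|\log(1+\delta_i/\sigma_i)|\ge\Delta$ for $i\in S$, and $\delta_i=0$ for $i\notin S$.

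**(A3)** $\tau T\le t^*\le(1-\tau)T$.

**Remark 3.1.** The set $S$, the signs of the changes, the means, the scales and the error laws are unknown. The laws may differ across series. The estimator uses $m$, $\Delta$ and $\tau$, and it uses $(\beta,Q,M)$ through $\ell$.

Condition (A1) of Yang et al. (2026) implies ours for some $\beta>1$, $Q$ and $M$. Conversely, the errors in our lower bound are Gaussian variables multiplied by a bounded volatility, so assuming more moments does not remove that bound. As usual in minimax theory, these error laws may depend on $N$, $T$ and $k$.

Unless stated otherwise, the positive constants $c$, $C$ and $T_0$ depend only on $(m,\beta,Q,M,\Delta,\tau)$. For integers $k\ge1$, define
$$
\mathcal R(k)=\inf_{\tilde t}\ \sup_{P\in\mathcal P}P\big(|\tilde t-t^*|\ge k\big),
$$
where the infimum is over all estimators. Write $m=2m_0+\iota$ with $\iota\in\{0,1\}$, and put $\gamma_m=(\beta+1)m_0+\beta\iota$. With $\Lambda=NT^{-\beta-1}$, let
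$$
\psi_1=k^{-(\beta+1)m_0}\big(k^{-\beta}+\Lambda\big)^{\iota},\qquad
\psi_2=\Lambda\,k^{1-\beta(m-1)},\qquad
\psi_3=T\Lambda^m .
$$

We begin with the lower bound.

**Theorem 3.1.** *For $T\ge T_0$, $N\ge m$ and $1\le k\le T/10$,*
$$
\mathcal R(k)\ge c\min\{1,\ \psi_1+\psi_2+\psi_3\}.
$$

The estimator (2.4) does not depend on $k$, and it attains this bound up to logarithmic factors.

**Theorem 3.2.** *For $T\ge T_0$, $N\ge m$ and all $k\ge1$,*
$$
\sup_{P\in\mathcal P}P\big(|\hat t-t^*|\ge k\big)\le C(\psi_1+\psi_2)(\log 2k)^{3m}+C\psi_3(\log T)^{3m}.
$$

**Corollary 3.1.** *(i) Fix $N$ and let the constants depend on it. For $T\ge T_0$ and $k\le T/10$,*
$$
ck^{-\gamma_m}\le\mathcal R(k)\le Ck^{-\gamma_m}(\log2k)^{3m}.
$$
*For $0<a<\gamma_m$, the risk $\sup_{\mathcal P}E|\hat t-t^*|^a$ stays bounded as $T\to\infty$. For $a>\gamma_m$, every estimator has worst-case risk at least of order $T^{a-\gamma_m}$.*

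*(ii) Let $N\asymp T^\kappa$ with $\kappa\ge0$, and let $k\asymp T$ with $k\le T/10$. Then $\mathcal R(k)=T^{-\max(\xi,0)+o(1)}$, where*
$$
\xi=\min\big\{(\beta+1)m_0+\iota\min(\beta,\beta+1-\kappa),\ \ \beta m-\kappa,\ \ m(\beta+1-\kappa)-1\big\}. \tag{3.1}
$$

Finally, we consider the CUSUM estimator.

**Theorem 3.3.** *Fix $N>m$ and let the constants depend on it. For $T\ge T_0$ and $1\le k\le T/10$,*
$$
\sup_{P\in\mathcal P}P\big(|\hat t_U-t^*|\ge k\big)\ge ck^{-\beta}.
$$
*This holds already for bounded errors and $m$ identical increases in scale.*

**Remark 3.2.** Each term of the rate has its own source. The term $\psi_1$ comes from $m_0$ displacements, together with one erasure or imitation when $m$ is odd. The term $\psi_2$ comes from $m-1$ erasures and one imitation anywhere in the erased stretch. The term $\psi_3$ comes from $m$ simultaneous imitations anywhere in the sample. Theorem 3.2 shows that no other behavior allowed by (A1) is worse by more than logarithmic factors.

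## 4 Numerical Illustration

The dating part of the accuracy criterion of Yang et al. (2026) corresponds to $k\approx0.05T$. Table 1 gives the optimal exponent for this tolerance. Its entries are values of (3.1), not simulation results.

*Table 1. The exponent $\max(\xi,0)$ for $\beta=2$.*

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ | $m=10$ |
|---|---|---|---|---|---|
| $N$ fixed | 2 | 3 | 5 | 8 | 15 |
| $N\asymp T$ | 1 | 3 | 5 | 8 | 15 |
| $N\asymp T^2$ | 0 | 1 | 2 | 4 | 9 |

By Theorem 3.3, the exponent of $\hat t_U$ is at most $2$ throughout the first row when $N>m$.

No part of (3.1) is redundant. The second entry is the strict minimum for $(m,\beta,\kappa)=(2,3/2,3/4)$. For $(m,\beta,\kappa)=(3,3,5/4)$, the first entry is the strict minimum and uses the value $\beta+1-\kappa$.

## 5 Conclusion and Discussion

We have found, up to logarithmic factors, the smallest worst-case probability of misdating a variance change in the model of Yang et al. (2026). For fixed $N>m\ge2$, the exponent of their estimator can be improved from at most $\beta$ to $\gamma_m$, and no further. The formula also covers panels with $N$ much larger than $T$.

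The results require $m$ and $\Delta$ to be fixed and known. Our estimator is designed to establish the rate, and its constants have not been tuned for practical use. We leave open the removal of the logarithmic factors, adaptation to $m$, and changes whose size tends to zero.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Put $\rho=e^\Delta$. We use the following *spell process* with parameters $(L,v,p)$. Mark each integer independently with probability $p$. A marker at $a$ opens the spell $\{a,\dots,a+L-1\}$. Let $V_t=v$ if $t$ lies in some spell, and $V_t=1$ otherwise. Let the $\varepsilon_t$ be i.i.d. standard normal or Rademacher variables, independent of the markers, and set
$$
e_t=V_t\varepsilon_t/(EV_0^2)^{1/2}.
$$

**Lemma A.1.** *For every $\bar v$ there is $c_0\in(0,1/100]$ such that the spell process satisfies (A1) whenever $0\le v\le\bar v$, $L\ge1$ and $p\le c_0L^{-\beta-1}$.*

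*Proof.* Stationarity and the first two moment conditions are clear. Since $P(V_0\ne1)\le pL\le c_0$ and $M>3$, we have $Ee_t^4\le M$ for small $c_0$.

For $h\ge L$, $\alpha(h)=0$. For $h<L$, delete all markers at times $\le0$. The resulting sequence at times $\ge1$ is independent of $(e_t)_{t\le0}$, and it equals $(e_t)_{t\ge1}$ except with probability at most $pL$. Hence $\alpha(h)\le2pL\le2c_0L^{-\beta}\le Qh^{-\beta}$ for small $c_0$. ∎

In this subsection the $\varepsilon_t$ are normal and $\bar v=\rho$. We take $\mu_i=0$, $\sigma_i=(EV_0^2)^{1/2}$ and $\delta_i\in\{0,(\rho-1)\sigma_i\}$. An unchanged series is then $V_t\varepsilon_t$, and a changed series is $\rho^{I(t>t^*)}V_t\varepsilon_t$.

The *overlap* of two laws is $\int\min(dP_1,dP_2)$. Suppose that $P_1$ and $P_2$ are mixtures of members of $\mathcal P$ whose dates lie in sets $D_1$ and $D_2$ at distance at least $2k$. Considering the event $\{\operatorname{dist}(\tilde t,D_1)<k\}$ gives
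$$
\mathcal R(k)\ge\tfrac12\int\min(dP_1,dP_2). \tag{A.1}
$$

**Lemma A.2.** *All dates below are assumed to satisfy (A3).*

*(a) (Erasure.) There is a changed series whose laws for all $t^*\in[a,a+4k]$ dominate one common measure of mass at least $ck^{-\beta}$.*

*(b) (Displacement.) There is a pair of changed series whose joint laws for $t^*=a$ and $t^*=a+2k$ dominate one common measure of mass at least $ck^{-\beta-1}$.*

*(c) (Imitation.) Let $1\le l\le m$ and $\max(2l,N/2)\le N'\le N$. Let $D_1,D_2$ be disjoint sets of $d$ dates each. There is a random choice of models for $N'$ series, exactly $l$ of which change, with the following property. The mixtures obtained by drawing $t^*$ uniformly from $D_1$ and from $D_2$ have overlap at least $c\min(1,d\Lambda^l)$.*

*Proof.* (a) Take $L=6k$, $v=0$ and $p=c_0L^{-\beta-1}$. With probability at least $pk/2$ there is a marker in $(a-k,a]$. On this event $V_t=0$ throughout $[a,a+4k]$, so the series does not depend on $t^*$.

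(b) Take $L=2k$, $p=c_0L^{-\beta-1}$ and $I=(a,a+2k]$. Use $v=1/\rho$ in the first series and $v=\rho$ in the second. There are $2L-1$ positions whose spell would meet $I$. Let $O$ be the event that none of them is marked. Let $O'$ be the event that only $a+1$ is marked among them; its spell is exactly $I$. Then $P(O)\ge1/2$ and $P(O')\ge p/2$.

The first series has scale $1$ on $I$ both under $(t^*=a,\,O')$ and under $(t^*=a+2k,\,O)$. Outside $I$, its scale is the same function of the remaining markers in both cases. The two conditional laws therefore agree. In the same way, the second series has scale $\rho$ on $I$, and the same conditional law, under $(t^*=a,\,O)$ and under $(t^*=a+2k,\,O')$. The pair thus has a common component of mass $P(O)P(O')\ge p/4$.

(c) Choose the $l$ changed series uniformly at random, and give them i.i.d. normal errors and scales $1$ and $\rho$. Give the others spell errors with $L=T$, $v=\rho$ and a value $p\le c_0T^{-\beta-1}$ chosen below.

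Label each changed series by $t^*$. Label an unchanged series by $a\in\{1,\dots,T-1\}$ if its only marker in $[2-T,T]$ is at $a+1$, and by $0$ otherwise. Each nonzero label then has probability
$$
\pi=p(1-p)^{2T-2}\in[p/2,p].
$$
Given the labels, the series are independent and each has a law depending only on its label. Indeed, label $a\ge1$ gives independent normal observations with scale $1$ up to time $a$ and scale $\rho$ afterwards. It therefore suffices to bound the overlap of the two laws of the labels.

Let $P_0$ be the law of the labels when all $N'$ series are unchanged. For $j=1,2$, let $U_j$ count the sets of $l$ series that share a label in $D_j$. The $j$th mixture has density $U_j/\lambda$ with respect to $P_0$, where
$$
\lambda=E_0U_j=d\binom{N'}{l}\pi^l .
$$
Take $p=c_0T^{-\beta-1}$ if this gives $\lambda\le1$. Otherwise reduce $p$ until $\lambda=1$. In both cases $c\min(1,d\Lambda^l)\le\lambda\le1$ and $N'\pi\le l$.

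Take two disjoint groups of $\lfloor N'/2\rfloor$ series. Let $\widetilde U_j\le U_j$ count only the sets within group $j$. Then $E_0\widetilde U_j\ge c\lambda$. Two counted sets that intersect must have the same label, so
$$
E_0\widetilde U_j^2\le\lambda\Big(\lambda+\sum_{i=1}^{l}\binom li(N'\pi)^{l-i}\Big)\le C\lambda .
$$
The Cauchy–Schwarz inequality gives $P_0(\widetilde U_j\ge1)\ge c\lambda$. The groups are independent, so the overlap is $E_0\min(U_1,U_2)/\lambda\ge c\lambda$. ∎

*Proof of Theorem 3.1.* We combine independent copies of these constructions in (A.1). The masses in (a) and (b) multiply, and their product multiplies the overlap in (c). Any remaining series are unchanged with i.i.d. normal errors. Since $k\le T/10$, all the date sets below fit into $[T/4,3T/4]$ for large $T$.

Take $D_1=\{a\}$ and $D_2=\{a+2k\}$, with $m_0$ pairs from (b) and $\iota$ series from (a). This gives
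$$
\mathcal R(k)\ge ck^{-\gamma_m}. \tag{A.2}
$$
If $N$ is bounded, then $\Lambda\le Ck^{-\beta-1}$ and $\psi_2+\psi_3\le Ck^{-\beta m}$. Since $\gamma_m\le\beta m$, it follows that
$$
\psi_1+\psi_2+\psi_3\le Ck^{-\gamma_m}. \tag{A.3}
$$
This settles the case $N<2m$. For $N\ge2m$ we use three more combinations.

1. If $m$ is odd, keep the same two dates. Use $m_0$ pairs from (b), and apply (c) with $l=d=1$ to the remaining series. This gives $\mathcal R(k)\ge ck^{-(\beta+1)m_0}\min(1,\Lambda)$.
2. Take $D_1=(a,a+k]$ and $D_2=(a+3k,a+4k]$. Use $m-1$ series from (a), and apply (c) with $l=1$ and $d=k$. This gives $\mathcal R(k)\ge ck^{-\beta(m-1)}\min(1,k\Lambda)$.
3. Take two intervals of $\lfloor T/10\rfloor$ dates at distance at least $T/5$, and apply (c) with $l=m$. This gives $\mathcal R(k)\ge c\min(1,\psi_3)$.

If $\Lambda>1$, the third bound already proves the theorem. If $k\Lambda>1$, then $\psi_2\le k\Lambda\,k^{-(m-1)}\le\psi_3$. These observations, the three bounds and (A.2) cover every term of the rate. ∎

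### A.2 Proof of Theorem 3.2

We use the inequality $|\operatorname{Cov}(\zeta,\zeta')|\le4\alpha(h)\|\zeta\|_\infty\|\zeta'\|_\infty$ for bounded variables determined by sets of times separated by $h$ (Hall and Heyde, 1980, Theorem A.5). Since $\beta>1$, a sum of $h$ consecutive values of a bounded function of the errors has variance $O(h)$. Truncate $e_t$ and $e_t^2$, and use $Ee_t^4\le M$ for the remainders. Their sample means then converge in probability to $0$ and $1$, uniformly under (A1). Hence the length $\ell$ in Step 1 exists.

Extend the errors to two-sided stationary sequences. Let $\eta_{i,j}$ be the logarithm of the sample standard deviation of the errors of series $i$ in block $j$. The sequence $\eta_i$ is stationary, has mixing coefficients at most $Qh^{-\beta}$, and satisfies $P(|\eta_{i,j}|>\nu)\le1/100$. With $b=\lfloor t^*/\ell\rfloor$,
$$
Y_{i,j}=\eta_{i,j}+\begin{cases}\log\sigma_i,&j\le b,\\ \log(\sigma_i+\delta_i),&j\ge b+2.\end{cases} \tag{A.4}
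$$
For $i\notin S$ this also holds at $j=b+1$. The windows at $b$ omit that index.

In the next two lemmas we drop the subscript $i$. Call an index $j$ *bad* if $|\eta_j|>\nu$. Call a window *disturbed* if $\eta$ is not near $0$ on it.

**Lemma A.3.** *For every integer $d\ge1$ and every interval $J$ of at most $d$ integers,*
$$
P\big(I_s^-(h)\text{ or }I_s^+(h)\text{ is disturbed for some }s\in J,\ h\ge d\big)\le Cd^{-\beta}.
$$

*Proof.* We first show that
$$
P(\text{at least }h/12\text{ of }h\text{ given consecutive indices are bad})\le Ch^{-\beta}. \tag{A.5}
$$
We may assume that $h$ is large. Split the indices into $96\lceil\beta\rceil$ consecutive groups whose lengths differ by at most one. Call a group *heavy* if more than $1/24$ of its indices are bad. By Chebyshev's inequality, each group is heavy with probability at most $C/h$.

On the event in (A.5), the heavy groups have total length at least $h/24$. So at least $2\lceil\beta\rceil$ groups are heavy, and $\lceil\beta\rceil$ of them are pairwise nonadjacent. For a given choice of such groups, repeated use of mixing bounds the probability by $(C/h)^{\lceil\beta\rceil}+Ch^{-\beta}$. The number of choices is bounded, which proves (A.5).

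For $2^jd\le h<2^{j+1}d$, all the left windows in question lie in one interval of $3\cdot2^jd$ indices. A disturbed window contains more than $2^jd/4$ bad indices. The same holds for the right windows. Apply (A.5) and sum over $j\ge0$. ∎

**Lemma A.4.** *Let $1\le d\le D$ be integers.*

*(a) If any sequence has steps at $s<s'$ on $[d,D]$, then $s'-s\le d$ or $s'-s>D/2$.*

*(b) For each $s$, $P(\eta\text{ has a step at }s\text{ on }[d,D])\le CdD^{-\beta-1}$.*

*Proof.* (a) Suppose that $h=s'-s$ satisfies $d<h\le D/2$. Let $a^\pm$ be the levels at $s$, and let $a'$ be the left level at $s'$.

Since $I_s^+(h-1)=I_{s'}^-(h-1)$, some value of the sequence lies within $\nu$ of both $a^+$ and $a'$. Also $I_s^-(h)\subset I_{s'}^-(2h)$, and these two windows have at most $h/4+h/2<h$ exceptional indices in total. So some value lies within $\nu$ of both $a^-$ and $a'$. Thus $|a^+-a^-|\le4\nu<\Delta$, a contradiction.

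(b) By (a), at most $d+1$ of any $\lceil D/2\rceil$ consecutive integers carry a step. At a step, one of the two windows of length $D$ is disturbed, since otherwise both levels would lie within $2\nu$ of $0$. By Lemma A.3, the expected number of steps among these integers is at most $C(d+1)D^{-\beta}$. Stationarity gives the claim. ∎

Now fix a power of two $K\ge2$, and consider the shell
$$
\mathcal J_K=\{s\in\mathcal D:K\le\tau|s-b|/2<2K\}.
$$
It has at most $CK$ sites, each at distance at least $8K$ from $b$. All comparisons between $b$ and a site of $\mathcal J_K$ use this same $K$. In the next lemma, $u$ and $y$ are grid points.

**Lemma A.5.**

*(a) For $i\in S$ and $y<1$, $P(y_i(b)=y)\le CK^{y-\beta-1}$.*

*(b) For every $i$ and $u<1$, the set $\{s\in\mathcal J_K:u_i(s)=u\}$ is covered by at most $C$ subintervals of $\mathcal J_K$, each with at most $2K^u$ sites. These intervals depend only on series $i$.*

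*(c) For $i\notin S$, $u<1$ and $s\in\mathcal J_K$, $P(u_i(s)=u)\le CK^uT^{-\beta-1}$.*

*(d) For $i\in S$ and an interval $J\subset\mathcal J_K$ with at most $2K^y$ sites,*
$$
P\big(u_i(b)\ge u,\ y_i(s)\ge y\text{ for some }s\in J\big)\le CK^{-\beta\min(1,u+y)} .
$$
*For $y=0$, no restriction on the size of $J$ is needed.*

*Proof.* (a) If $Y_i$ is flat at $b$ on $[K^y,K]$, then (A.4) and (A2) show that $\eta_i$ has a step there on $[K^y,K]$. Apply Lemma A.4(b).

(b) Split $\mathcal J_K$ into a bounded number of intervals of at most $K/2$ sites. In each of them apply Lemma A.4(a) to $Y_i$, with $d=K^u$ and $D=K$.

(c) Here $Y_i-\eta_i$ is constant. Apply Lemma A.4(b) with $D=H\ge cT$.

(d) If $u>0$, the event $u_i(b)\ge u$ forces a disturbed window at $b$ of length at least $K^u/2$. By Lemma A.3, a disturbed window at $b$ of length above $K$ has probability at most $CK^{-\beta}$. Let $E$ be the event that there is one with length in $[K^u/2,K]$. Then $P(E)\le CK^{-\beta u}$.

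The windows of length at most $K$ at $s\in J$ lie on one side of $b+1$, where $Y_i-\eta_i$ is constant. So if $y>0$, the event $y_i(s)\ge y$ forces a disturbed window at $s$ with length in $[K^y/2,K]$. Let $E'$ be the event that this happens for some $s\in J$. Covering $J$ by at most four intervals in Lemma A.3 gives $P(E')\le CK^{-\beta y}$.

Take $E$ to be the whole space if $u=0$, and do the same for $E'$ if $y=0$. The two events depend on sets of indices separated by at least $K$. Hence $P(E\cap E')\le CK^{-\beta(u+y)}+QK^{-\beta}$, and the claim follows. ∎

Define the real number $g$ by $\Lambda=K^{-g}$, and put
$$
\xi_K=\min\big\{(\beta+1)m_0+\iota\min(\beta,g),\ \ g+\beta(m-1)-1,\ \ mg-1\big\}.
$$

**Lemma A.6.** $P(\text{some }s\in\mathcal J_K\text{ challenges }b)\le C(\log K)^{3m}K^{-\xi_K}$.

*Proof.* Suppose that $s$ challenges $b$. Among the $m$ series whose votes make up $W(s,b)$, keep those with a positive vote. Let $A$ consist of those in $S$ and $A'$ of those outside $S$. Put $B=S\setminus A$, $r=|A|$ and $q=|A'|$, so that $r+q\le m$. Record the values
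$$
\begin{aligned}
(u_i,y_i)&=(u_i(s),y_i(b)) &&\text{for } i\in A,\\
u_i&=u_i(s) &&\text{for } i\in A',\\
(u_j,y_j)&=(u_j(b),y_j(s)) &&\text{for } j\in B.
\end{aligned}
$$
The values recorded for $A\cup A'$ are all less than $1$. Define
$$
F=\sum_{i\in A}(1-y_i)\le r,\qquad F'=\sum_{i\in A'}(1-u_i)\le q,\qquad z=\min_{i\in A}u_i,
$$
with $z=1$ if $A$ is empty. Since $W(s,b)\ge W(b,s)$, formula (2.3) gives
$$
\sum_{j\in B}(1-u_j)(1-y_j)\le(1-z)F+F'. \tag{A.6}
$$

There are at most $C(\log K)^{3m}$ choices of $A$, $q$ and the recorded values. Fix one that satisfies (A.6). We show that it occurs, for some $s$ and some $A'$, with probability at most $CK^{-\xi_K}$.

By Lemma A.5(a) and independence, the values $y_i$ for $i\in A$ occur with probability at most $CK^{-\beta r-F}$. Condition on the series in $A$. The site $s$ must then lie in one of at most $C$ known intervals, each with at most $2K^z$ sites. For nonempty $A$ this is Lemma A.5(b), and for empty $A$ it follows from the size of the shell. The other series are independent of this conditioning.

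*Case 1: $q=0$.* For $j\in B$, put $x_j=\min(1,u_j+y_j)$ if $y_j\ge z$, and $x_j=u_j$ otherwise. Apply Lemma A.5(d) on each known interval, using $y=0$ when $y_j<z$. The total probability is at most $CK^{-\Gamma}$, where
$$
\Gamma=\beta m+F-\beta G,\qquad G=\sum_{j\in B}(1-x_j).
$$

If $A$ is empty, (A.6) forces $u_j=1$ or $y_j=1$ for every $j$. Then $G=0$ and $\Gamma=\beta m\ge\gamma_m$.

Otherwise $z<1$. Under either definition of $x_j$,
$$
(1-z)(1-x_j)\le(1-u_j)(1-y_j).
$$
So (A.6) gives $G\le F$. Hence $G\le\min(r,m-r)\le m_0$, and
$$
\Gamma\ge\beta m-(\beta-1)m_0=\gamma_m\ge\xi_K .
$$

*Case 2: $q\ge1$.* Now put $x_j=\min(1,u_j+y_j)$ for every $j\in B$, and again let $G=\sum_{j\in B}(1-x_j)$. Sum over the at most $CK^z$ possible sites and the at most $N^q$ choices of $A'$. Apply Lemma A.5(c), and Lemma A.5(d) with a single site. The total probability is at most $CK^{-\Gamma}$, where
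$$
\Gamma=\beta m+q(g-1)+F+F'-\beta G-z .
$$
Since $1-x_j\le(1-u_j)(1-y_j)$, inequality (A.6) gives $G\le(1-z)F+F'$. Also $G\le m-r$. The first of these bounds yields
$$
\Gamma\ge\beta m+q(g-1)-(\beta-1)G-z(1-F). \tag{A.7}
$$

Define
$$
\varphi_1(q)=\beta m+q(g-1)-(\beta-1)\Big\lfloor\frac{m+q}{2}\Big\rfloor,\qquad
\varphi_2(q)=\beta m+q(g-\beta)-1 .
$$
We claim that $\Gamma\ge\min\{\varphi_1(q),\varphi_2(q)\}$.

- If $F\ge1$, use $G\le\min(r+q,m-r)\le\lfloor(m+q)/2\rfloor$ in (A.7). This gives $\Gamma\ge\varphi_1(q)$.
- If $F<1$, and either $r=0$ or $r+q=m$, then $G\le q$. This gives $\Gamma\ge\varphi_2(q)$.
- In the remaining case, $F<1$ and $q\le m-2$. Here $G\le q+(1-z)F$ and $(1-z)F+z(1-F)\le1$, so
$$
\Gamma\ge\beta m+q(g-\beta)-\max(1,\beta-1).
$$
Since $q+1\le\lfloor(m+q)/2\rfloor$, the right side is at least $\min\{\varphi_1(q),\varphi_2(q)\}$.

It remains to bound these two functions for $1\le q\le m$. The function $\varphi_2$ is affine, with $\varphi_2(1)=g+\beta(m-1)-1$ and $\varphi_2(m)=mg-1$. So $\varphi_2(q)\ge\xi_K$.

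If $g\le1$, then $\varphi_1(q)\ge mg\ge\xi_K$. If $g>1$ and $m+q$ is odd, then $\varphi_1(q)>\varphi_1(q-1)$. It is then enough to consider $q\in\{\iota,\iota+2,\dots,m\}$. On this set $\varphi_1$ is affine, with endpoint values $(\beta+1)m_0+\iota g$ and $mg$. Both are at least $\xi_K$. ∎

*Proof of Theorem 3.2.* Of the two sites $\hat b$ and $b$, at least one challenges the other. Therefore
$$
|\hat b-b|\le\max\{\operatorname{rad}(\hat b),\operatorname{rad}(b)\}=\operatorname{rad}(b),
$$
and $|\hat t-t^*|<\ell(\operatorname{rad}(b)+1)$.

For $k$ below any fixed constant, the theorem holds after increasing $C$. For larger $k$, the event $|\hat t-t^*|\ge k$ implies that $b$ has a challenger in some shell $\mathcal J_K$ with $\max(2,ck)\le K\le T$. By Lemma A.6, its probability is at most
$$
C\sum_K(\log K)^{3m}\Big[K^{-(\beta+1)m_0}(K^{-\beta}+\Lambda)^\iota+\Lambda K^{1-\beta(m-1)}+K\Lambda^m\Big],
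$$
where $K$ runs over the powers of two in this range.

The last term sums to at most $C\psi_3(\log T)^{3m}$. For $m\ge2$, the other terms contain only negative powers of $K$, so they sum to at most $C(\psi_1+\psi_2)(\log2k)^{3m}$. For $m=1$, the part $K^{-\beta}$ is summed in the same way, and each part containing $\Lambda$ is at most $K\Lambda$. ∎

### A.3 Proofs of Corollary 3.1 and Theorem 3.3

*Proof of Corollary 3.1.* Fix $N$. Inequality (A.3) holds for all $k\le T$, and
$$
\psi_3(\log T)^{3m}\le CT^{-\gamma_m}(\log T)^{3m}\le Ck^{-\gamma_m}(\log2k)^{3m}.
$$
Theorem 3.2 and (A.2) now give the bounds on $\mathcal R(k)$. Summing the tail bound against $k^{a-1}$ gives the first moment statement. Taking $k=\lfloor T/10\rfloor$ in (A.2) gives the second. Part (ii) follows by substituting $\Lambda\asymp T^{\kappa-\beta-1}$ and $k\asymp T$ into Theorems 3.1 and 3.2. ∎

*Proof of Theorem 3.3.* Let $t^*=\lfloor T/2\rfloor$. Give the first $N-1$ series i.i.d. Rademacher errors, mean zero and scale $1$. Let the first $m$ of them change to scale $\rho$. Let series $N$ be the unchanged spell series $V_t\varepsilon_t$ with Rademacher $\varepsilon_t$ and
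$$
L=3k,\qquad v=2\rho\sqrt N,\qquad p=c_0L^{-\beta-1}.
$$
This model belongs to $\mathcal P$ by Lemma A.1.

With probability at least $pk/2\ge ck^{-\beta}$, there is a marker in $(t^*-2k,t^*-k]$. Condition on this event. Then $V_t=v$ throughout $(t^*-k,t^*+k]$.

The markers in $(t^*-2k,t^*-k]$ cover at most $4k\le0.4T$ dates. The other markers are independent of the conditioning and cover an expected fraction at most $pL\le1/100$ of the sample. So, with conditional probability at least $0.9$, spells cover at most half of the sample. Given all the markers, Chebyshev's inequality shows that $|\overline X_N|\le v/10$ with probability at least $1-100/T$.

When both events hold, every $t\in(t^*-k,t^*+k]$ satisfies
$$
Z_t\ge0.81v^2>0.75v^2=N\rho^2+\frac{v^2}{2}\ge\frac1T\sum_{i,t'}X_{i,t'}^2\ge\overline Z .
$$
Thus $U$ is strictly increasing on $[t^*-k,t^*+k]$. No maximizer of $|U|$ lies strictly inside this interval, so $|\hat t_U-t^*|\ge k$. ∎
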